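\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\h}{\bm{h}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cu}{\mathcal{C}^\beta_{\mathrm{u}}}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\Read}{Read}
\DeclareMathOperator{\TF}{TF}

\title{Sharp Rates for Prompt Engineering:\\ Trading Prompt Length for Inference Depth}
\author{Claude}
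\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen language model can be given two resources at inference time: a longer prompt and more generated tokens. Nakada et al.\ (2025) showed that a fixed $7$-layer transformer emulates ReLU networks written in its prompt. They deduced an error of $\tilde O(T^{-2\beta/p})$ for $\beta$-times differentiable functions of $p$ variables, when the number $L$ of generated tokens is proportional to the prompt length $T$. We determine the optimal error in their model, up to constant factors, for all $T$ and $L$ above a constant. It is
\[
\bigl(TL\log(T+L)\bigr)^{-\beta/p}.
\]
One $3$-layer transformer, of embedding dimension $p+O(1)$, attains this rate for every $\beta$. The construction rests on a stronger emulation theorem, which covers networks with loops and table lookups and needs no positional scaling. The matching lower bound holds for every fixed ReLU transformer architecture, even if the prompt is unbounded and the weights are tuned to the target. In particular, either the prompt length or the number of generated tokens can stay constant while the error tends to zero.
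\end{abstract}

\section{Introduction}

Large language models are usually adapted to a task without changing their weights. The user writes a prompt, and the transformer \citep{vaswani} generates intermediate tokens before it answers \citep{wei}. Both kinds of tokens have a cost. It is therefore natural to ask how much accuracy each of them buys, and whether one can replace the other.

\citet{nakada} proposed a model in which this question is precise. A transformer with ReLU attention reads $T$ soft prompt tokens and an input $\x\in[0,1]^p$, generates $L$ continuous tokens, and returns one coordinate of the last. Their main result, Theorem~3.1, gives a $7$-layer transformer that emulates a ReLU network encoded in the prompt, one layer per generated token. Their Corollary~4.1 then approximates $\mathcal C^\beta$ functions to accuracy $\varepsilon$ with
\[
T\asymp L\asymp\varepsilon^{-p/(2\beta)}\log(1/\varepsilon)
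\]
in embedding dimension $d\ge 1+17\beta^{p+1}3^pp$. In that construction each prompt token is used in only one step, so $T$ and $L$ must grow together. The accompanying lower bound applies only to that particular transformer.

We strengthen the emulation theorem, separate the two resources, and prove that no transformer in the model improves on the resulting rate.

\paragraph{Our Contributions}
\begin{enumerate}
\item We emulate the same networks with the same number of tokens, using $3$ layers instead of $7$. The positional scale is $1$ instead of exponential in $L$. With $3$ layers we also emulate a larger class of \emph{programmable} networks (Theorem~\ref{thm:emulate}).
\item We give one transformer, of embedding dimension $p+O(1)$ and independent of $\beta$, with error $O((TL\log(T+L))^{-\beta/p})$ (Theorem~\ref{thm:upper}). No relation between $T$ and $L$ is needed. Even for $T\asymp L$, this improves $(T^2/\log^2T)^{-\beta/p}$ to $(T^2\log T)^{-\beta/p}$.
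\item We prove a lower bound of the same order, logarithm included, for every fixed architecture (Theorem~\ref{thm:lower}). The key is a VC dimension bound that is nearly linear in $L$, although the output can have degree exponential in $L$ as a function of the prompt.
\end{enumerate}

\paragraph{Organization of Paper}
Section~\ref{sec:prelim} recalls the model. Sections~\ref{sec:emulate} and~\ref{sec:approx} state the emulation and approximation theorems. Section~\ref{sec:apply} draws consequences for prompt design, and Section~\ref{sec:discuss} discusses limitations. Full proofs are in the Appendix.

\subsection{Related Works}

\paragraph{Prompt Engineering Theory}
Universality of prompt tuning was studied by \citet{wang} and, with rates, by \citet{petrov}. \citet{hsu} obtain kernel regression rates for H\"older exponents at most one by prompting a random softmax attention layer. \citet{meyer} limit what a prompt can memorize. Fixed transformers can also execute programs or simulate models supplied through their input \citep{giannou,qiu,liu}, and our program counter is in that tradition. These works do not determine the joint dependence of the approximation error on $T$ and $L$.

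\paragraph{Approximation by Deep and Looped Networks}
The closest rates are for looped networks whose weights depend on the target. Extending \citet{zhang}, \citet{liang} prove the sharp rate $(JL)^{-\beta/p}$ for $J\le L$ stored ReLU modules, $L$ calls and H\"older exponent $\beta\le1$. \citet{tian} obtain the approximation rate $(JL/\log(JL))^{-\beta/p}$ for general smoothness, for looped networks and transformers with $J$ trained parameters. A product law is thus known in those settings. We obtain one for a frozen model, for all $\beta$ and all ratios $T/L$, and with a logarithmic gain that we show to be optimal.

Our construction uses two known ideas. One is to extract digits from real parameters \citep{bmm,bhlm,yarotsky18,lu}. The other is to gain a logarithm by sharing a small dictionary of local shapes, which \citet{yarotsky17} did for univariate Lipschitz functions. A logarithmic gain for wide feed-forward networks and $\beta\le1$ appears in \citet{shen}.

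\paragraph{VC Dimension}
Deriving approximation lower bounds from VC dimension is standard \citep{yarotsky17,lu}. Recent VC bounds for transformers include \citet{dooley} and \citet{yang}; the latter also treats chains of thought with discrete tokens. In our setting real vectors are fed back through attention, which multiplies the degree at each step. The usual layer-by-layer count for piecewise polynomial networks \citep{bmm,bhlm} then gives only $O(TL^2+TL\log T)$. We remove the quadratic term by eliminating the generated tokens as free variables. The elimination lemma is a version of block elimination \citep[Chapter~14]{bpr}, a tool that \citet{nguyen} applied to hyper-parameter tuning. We include a short proof of the version we need.

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$ and $\saw(t)=\min_{k\in\Z}|t-k|$. The hat function is
\[
\Lambda(t)=\sigma(1-|t|)=\sigma(t+1)-2\sigma(t)+\sigma(t-1).
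\]
For positive integers $p$ and $\beta$, let $\Cu$ be the set of functions on $[0,1]^p$ whose partial derivatives of order at most $\beta$ are continuous and bounded by $1$ in absolute value. The uniform norm on $[0,1]^p$ is $\|\cdot\|_\infty$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $p$, $\beta$ and the architecture, but not on $T$, $L$ or the target. The constants in the dimension bounds $p+O(1)$ and $O(d)$ are absolute.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{nakada} without modification.

\subsection{Transformers}
A layer acts on tokens $\h_1,\dots,\h_n\in\R^D$ by self-attention followed by a feed-forward network (FFN):
\[
\h_j\leftarrow\h_j+\sum_{i}\sum_{k\in[n]}\sigma(\langle Q_i\h_j,K_i\h_k\rangle)V_i\h_k,
\qquad
\h_j\leftarrow\h_j+A_2\sigma(A_1\h_j).
\]
Here $i$ ranges over the heads. A transformer $\TF_\Theta$ is a composition of layers with weights $\Theta$. Its \emph{architecture} consists of $D$, the numbers of layers and heads, and the FFN widths. Generation appends $\h_{n+1}=\TF_\Theta([\h_1,\dots,\h_n])_n$ to the input sequence and repeats.

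\subsection{Prompts}
Let $D=4d+8$. The token with embedding $\bu\in\R^d$, label $w$, position $j$ and scale $S>0$ is
\[
h(\bu,w,j,S)=(\bu,\ \bm 0_{3d+4},\ 1,\ S,\ Sw,\ Sj).
\]
For $\U\subset\R^d$, let $\mathcal P_\U(T,L,S)$ be the set of prompts $H=[h(\bu_j,w_j,j,S)]_{j\in[T]}$ with $\bu_j\in\U$ and $w_j\in[2L]$. Let $\mathcal Q_\U(T,L,S)=\bigcup_{T'\in[T]}\mathcal P_\U(T',L,S)$.

Data $\z_1,\dots,\z_N$ follow a prompt of length $T$ as the tokens $h(\z_i,0,T+i,S)$. After $NL$ generation steps, the output for $\z_i$ is
\[
\hat g_{\Theta,H,N,L}(\z_i)=(\h_{T+NL+i})_{1:d}.
\]
For $\x\in[0,1]^p$ with $p<d$, let $\hat f_{\Theta,H,L}(\x)$ be the first coordinate of $\hat g_{\Theta,H,1,L}((\x,1,\bm 0))$. We study
\[
\mathcal E_\Theta(T,L)=\sup_{f\in\Cu}\ \inf_{S>0,\ H\in\mathcal Q_{\R^d}(T,L,S)}\|\hat f_{\Theta,H,L}-f\|_\infty .
\]

\section{Prompting Transformers to Emulate Programmable Networks}\label{sec:emulate}

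A prompt can be reused if the virtual network is allowed to return to earlier layers. We also give the network three operations that attention performs exactly.

\begin{dfn}[Programmable network]\label{def:program}
Let $d\ge6$. A programmable network consists of matrices $W_1,\dots,W_m\in\R^{d\times d}$ and a table $\tau_1,\dots,\tau_J\in\R$. Put $\tau(t)=\sum_{j\in[J]}\tau_j\Lambda(t-j)$. Call the last five coordinates $(\alpha,\gamma,u,t,z_d)$ of $\z\in\R^d$ its \emph{ports}, and set
\[
\phi(\z)=\bigl(\sigma(z_1),\dots,\sigma(z_{d-5}),\ \alpha\gamma,\ 0,\ \saw(u),\ \tau(t),\ 0\bigr).
\]
The \emph{run} from $\z^{(0)}$ starts with $a_1=1$ and follows
\begin{equation}\label{eq:run}
\z^{(\ell)}=W_{a_\ell}\phi(\z^{(\ell-1)}),\qquad a_{\ell+1}=a_\ell+1-z^{(\ell)}_d .
\end{equation}
A run of $L$ steps is \emph{$T$-admissible} if $a_2,\dots,a_{L+1}\in\{2,\dots,m\}$ and, for $0\le\ell<L$, the ports of $\z^{(\ell)}$ satisfy
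\[
0\le\alpha\le1,\qquad 0\le u\le T+\ell,\qquad t\le J.
\]
\end{dfn}

\begin{thm}\label{thm:emulate}
Fix $d$. There are $3$-layer transformers $\TF_{\Theta^\circ}$ and, if $d\ge6$, $\TF_{\Theta^\dagger}$, depending only on $d$, with the following properties. Let $m\le L$, let $\U\subset\R^d$ be arbitrary, and let $W_a=\sum_{k\in[r_a]}\tilde\bu_{a,k}\bu_{a,k}^\top$ for $a\in[m]$, with all factors in $\U$.
\begin{enumerate}
\item[(i)] Let $m=L$ and $T=2\sum_ar_a$. There is $H\in\mathcal P_\U(T,L,1)$ such that, for all $N$ and all $\z_1,\dots,\z_N\in[0,1]^d$,
\[
\hat g_{\Theta^\circ,H,N,L}(\z_i)=W_L\sigma(W_{L-1}\sigma(\cdots\sigma(W_1\z_i)\cdots)).
\]
\item[(ii)] Let $\U$ contain $(\tau_j,\bm 0_{d-1})$ for $j\in[J]$, and let $T=J+2\sum_ar_a$. There is $H\in\mathcal P_\U(T,L,1)$ such that, for all $N$ and all $\z_1,\dots,\z_N$ whose runs are $T$-admissible,
\[
\hat g_{\Theta^\dagger,H,N,L}(\z_i)=\z_i^{(L)}.
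\]
\end{enumerate}
The two transformers have at most $7$ and $16$ heads per layer, respectively, and FFN width $O(d)$.
\end{thm}

Part (i) has the conclusion of \citet[Theorem~3.1]{nakada}. Their theorem uses $7$ layers, embeddings of norm at most $B$, and a scale $S\ge dTB^{4L}$. Part (ii) is what leads to the optimal rate. Both transformers use only ReLU.

\begin{proof}[Proof Sketch]
Attention with hat-function weights copies vectors of any size between positions. The first layer uses this to pair the rank-one factors, and it evaluates $\phi$. The sawtooth is a sum of one tooth per token, so its range grows with the context. The second layer broadcasts the current state and computes a bound on all relevant inner products. This bound takes the place of the external scale $S$ when the third layer selects and applies $W_{a_\ell}$. See Appendix~\ref{ap:emulate}.
\end{proof}

\section{Sharp Approximation Bounds for Smooth Functions}\label{sec:approx}

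We first bound the error of $\TF_{\Theta^\dagger}$.

\begin{thm}\label{thm:upper}
There is an absolute constant $d_0$ such that the following holds for all $p$, $\beta$ and $d\ge p+d_0$. There are constants $C$ and $n_0$, depending only on $p,\beta,d$, such that
\[
\mathcal E_{\Theta^\dagger}(T,L)\le C\bigl(TL\log(T+L)\bigr)^{-\beta/p}
\qquad\text{for all }T,L\ge n_0 .
\]
The prompts that achieve this bound have scale $S=1$.
\end{thm}

The prompt contains a program of constant length and a table. Each table entry holds about $L$ digits in a base of order $T+L$, so the table holds about $TL\log(T+L)$ bits. Reading one digit takes $O(L)$ steps, so only $O(1)$ reads are affordable. We therefore encode $f$ with the optimal order of bits in such a way that each value $f(\x)$ can be recovered from $O(1)$ digits. See Appendix~\ref{ap:upper}.

\subsection{A Matching Lower Bound for Every Transformer}

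\begin{thm}\label{thm:lower}
Fix $p$, $\beta$, $d\ge p+1$ and any architecture with $D=4d+8$. For $T,L\ge1$, let $\mathcal F_{T,L}$ be the set of all $\hat f_{\Theta,H,L}$, where the real weights $\Theta$, the scale $S>0$ and the prompt $H\in\mathcal Q_{\R^d}(T,L,S)$ are arbitrary. Then the sets $\{\x:g(\x)>0\}$, $g\in\mathcal F_{T,L}$, have VC dimension $O(TL\log(T+L))$, and
\[
\sup_{f\in\Cu}\ \inf_{g\in\mathcal F_{T,L}}\|g-f\|_\infty\gtrsim\bigl(TL\log(T+L)\bigr)^{-\beta/p}.
\]
In particular, this lower bound holds for $\mathcal E_\Theta(T,L)$, for every $\Theta$.
\end{thm}

Thus neither a larger fixed model nor fine-tuning improves on $\TF_{\Theta^\dagger}$ by more than a constant factor. \citet[Corollary~4.2]{nakada} reach arbitrary accuracy with constant $T$ and $L$ by using an activation with infinitely many oscillations. Theorem~\ref{thm:lower} gives the exact cost of staying with ReLU.

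\begin{proof}[Proof Sketch]
Only $O(L)$ real numbers pass between the forward passes. If we regard them as free variables, all $L$ passes become one computation of constant depth and constant degree. Eliminating these variables splits the parameters into $(T+L)^{O(TL)}$ classes. Within a class, only $(T+L)^{O(L)}$ activation patterns occur, whatever the input. We substitute the true generated tokens only at the end, and so pay for their exponential degree once instead of $L$ times. See Appendix~\ref{ap:lower}.
\end{proof}

\section{Consequences for Prompt Engineering}\label{sec:apply}

Throughout this section, $d\ge p+d_0$ and $T,L\ge n_0$. The proofs are in Appendix~\ref{ap:apply}.

\subsection{Longer Prompts and Longer Responses Are Interchangeable}

\begin{cor}\label{cor:budget}
Let $\mathcal N(\varepsilon)=\varepsilon^{-p/\beta}/\log(1/\varepsilon)$, and fix an architecture. There are $c,C>0$ such that the following holds for all small $\varepsilon$. If $TL\ge C\mathcal N(\varepsilon)$, then $\mathcal E_{\Theta^\dagger}(T,L)\le\varepsilon$. If $TL\le c\mathcal N(\varepsilon)$, then $\mathcal E_\Theta(T,L)>\varepsilon$ for every $\Theta$ with the given architecture.
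\end{cor}

A prompt of constant length therefore suffices with $L\asymp\mathcal N(\varepsilon)$, and a constant number of generated tokens suffices with $T\asymp\mathcal N(\varepsilon)$. The smallest total number of tokens is
\[
T+L\asymp\varepsilon^{-p/(2\beta)}\big/\sqrt{\log(1/\varepsilon)} .
\]

\subsection{Vocabulary Size Limits the Value of Longer Responses}

Short prompts need precise embeddings. The next result quantifies this by restricting the prompt to a vocabulary of $2^b$ embeddings, chosen before the target.

\begin{cor}\label{cor:vocab}
Uniformly over $b\ge2\log_2(TL)$,
\[
\inf_{|\U|\le2^b}\ \sup_{f\in\Cu}\ \inf_{H\in\mathcal Q_\U(T,L,1)}\|\hat f_{\Theta^\dagger,H,L}-f\|_\infty
\asymp\bigl(T\min\{b,\ L\log(T+L)\}\bigr)^{-\beta/p}.
\]
The lower bound holds for every transformer.
\end{cor}

Generating more tokens helps until $L\log(T+L)$ reaches the number of bits in one prompt token. \citet{liang} prove an analogous saturation for the weights of looped networks.

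\section{Discussion}\label{sec:discuss}

In the model of \citet{nakada}, each generated token lets a transformer use about $\log(T+L)$ further bits of each prompt token, and no fixed architecture can use more.

Our results share the idealizations of that model: ReLU attention, continuous generated tokens and exact arithmetic. They do not cover softmax attention, where the algebraic argument for the lower bound does not apply. They concern the existence of prompts, and say nothing about finding them by gradient descent. We have also not optimized the constants in $p$, $\beta$ or the model size. Finding the sharp rate for softmax attention, or when $d$ grows with $T$ and $L$, would be a natural next step.

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

Appendices~\ref{ap:emulate}, \ref{ap:upper} and~\ref{ap:lower} prove the three theorems in order, and Appendix~\ref{ap:apply} proves the corollaries. Auxiliary symbols are local to each appendix. The four classical facts we use are stated as (F1)--(F4).

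\section{Proof of Theorem~\ref{thm:emulate}}\label{ap:emulate}

We prove both parts together. In part (i), put $J=0$, $\phi=\sigma$ and $\chi=0$. In part (ii), put $\chi=1$. The goal is to emulate
\[
\z_i^{(\ell)}=W_{a_{i,\ell}}\phi(\z_i^{(\ell-1)}),\qquad
a_{i,\ell+1}=a_{i,\ell}+1-\chi\,(\z_i^{(\ell)})_d,
\]
with $a_{i,1}=1$ and $\z_i^{(0)}=\z_i$. In part (i) this is the required network, because $\sigma(\z_i)=\z_i$.

\paragraph{The prompt.}
The first $J$ tokens have embeddings $(\tau_j,\bm 0)$ and label $2$. Then, for each $a$ and $k\in[r_a]$, come two consecutive tokens: $\tilde\bu_{a,k}$ with label $2a-1$, and $\bu_{a,k}$ with label $2a$. We show by induction on the position that
\begin{equation}\label{eq:invariant}
\h_{T+N\ell+i}=h\bigl(\z_i^{(\ell)},\ 2-2a_{i,\ell+1},\ T+N\ell+i,\ 1\bigr)
\qquad(0\le\ell\le L,\ i\in[N]).
\end{equation}
This holds for $\ell=0$. Suppose it holds up to position $n$, where $n+1=T+N\ell+i$ and $\ell\ge1$. Generated tokens have negative even labels. Hence exactly $N$ tokens have label $0$, and only the left factors $\tilde\bu_{a,k}$ have odd labels. The state $\z_i^{(\ell-1)}$ is at position $k^*=n-N+1$, and $n\ge T+\ell$.

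Write the current content of token $j$ as
\[
(\bm v_j,\ \bb_j,\ \bc_j,\ \y_j,\ s_{1j},\ s_{2j},\ s_{3j},\ s_{4j},\ 1,\ 1,\ w_j,\ j).
\]
Here $\bm v_j$ is the embedding. The blocks $\bb_j,\bc_j,\y_j\in\R^d$ and the four scalars start at zero. A head can use any bilinear form in $(\h_j,\h_k)$ as its score. Since tokens contain a constant, three heads implement a weight $\Lambda(\cdot)$ whose argument is affine in the two tokens. An FFN can add any affine map, by $t=\sigma(t)-\sigma(-t)$, together with ReLUs of affine forms.

\paragraph{Layer 1.}
Seven heads write
\begin{align*}
\bb_j&=\sum_k\Lambda(j+1-k)\bm v_k=\bm v_{j+1}\qquad(\text{with }\bm v_{n+1}:=\bm 0),\\
s_{1j}&=\sum_k\bigl[\sigma(w_k)-\sigma(w_k-1)+\sigma(-w_k)-\sigma(-w_k-1)\bigr]=n-N.
\end{align*}
In part (ii), let $\alpha_j,\gamma_j,u_j,t_j$ be the ports of $\bm v_j$. Nine more heads write the following sums into coordinates $d-4$, $d-2$ and $d-1$ of $\bc_j$:
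\begin{align*}
\sum_k\bigl[\sigma(j-k+\alpha_j)-2\sigma(j-k)+\sigma(j-k-\alpha_j)\bigr]\gamma_k&=\alpha_j\gamma_j&&\text{if }0\le\alpha_j\le1,\\
\sum_k\tfrac12\Lambda(2u_j-2k+1)&=\saw(u_j)&&\text{if }0\le u_j\le n,\\
\sum_k\Lambda(t_j-k)(\bm v_k)_1&=\tau(t_j)&&\text{if }t_j\le J.
\end{align*}
By admissibility, the three conditions hold at $j=k^*$. They need not hold elsewhere.

The FFN writes $s_{2j}=\|\bm v_j\|_1+\|\bc_j\|_1$, computed from its input. At the same time it adds $\sigma(\bm v_j)$ to $\bc_j$, in all coordinates in part (i) and in the first $d-5$ coordinates in part (ii). Afterwards,
\[
\bc_{k^*}=\phi(\z_i^{(\ell-1)}),\qquad s_{2j}\ge\max\{\|\bm v_j\|_2,\|\bc_j\|_2\}\quad\text{for all }j.
\]

\paragraph{Layer 2.}
Three heads with weight $\Lambda(s_{1j}+1-k)$ copy from position $k^*$, and one more head sums squares. Every token receives
\[
\y_j=\phi(\z_i^{(\ell-1)}),\qquad s_{3j}=w_{k^*}=2-2a_{i,\ell},\qquad
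s_{4j}=\Gamma:=\sum_k\sigma(s_{2k})s_{2k}.
\]
The FFN resets $\bc_j$ to zero. By the Cauchy--Schwarz inequality, $|\langle\y_j,\bb_k\rangle|\le\max_{k'}s_{2k'}^2\le\Gamma$ for all $j,k$.

\paragraph{Layer 3.}
We use the four-ReLU selector of \citet{nakada},
\begin{align*}
\psi(t,e)={}&-\sigma(t+\Gamma(4e+2))+2\sigma(t+\Gamma(4e+1))\\
&-2\sigma(t+\Gamma(4e-1))+\sigma(t+\Gamma(4e-2)).
\end{align*}
Let $|t|\le\Gamma$ and $e\in\Z$. If $e\le-1$, all four terms vanish. If $e\ge1$, all four arguments are nonnegative and the terms cancel. If $e=0$, the value is $-(t+2\Gamma)+2(t+\Gamma)=t$.

Take $t=\langle\y_j,\bb_k\rangle$ and $e=w_k+s_{3k}-1=w_k-(2a_{i,\ell}-1)$, and read $\Gamma$ from $s_{4j}$. Each of the four arguments is then bilinear in the two tokens. So four heads write
\[
\bc_n=\sum_{k:\ w_k=2a_{i,\ell}-1}\langle\y_n,\bm v_{k+1}\rangle\bm v_k
=W_{a_{i,\ell}}\phi(\z_i^{(\ell-1)})=\z_i^{(\ell)}.
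\]
The FFN now applies an affine map. It replaces $\bm v_n$ by $\bc_n$, replaces the label by
\[
s_{3n}-2+2\chi(\bc_n)_d=2-2a_{i,\ell+1},
\]
increases the position by one, and clears the $3d+4$ working coordinates. This is \eqref{eq:invariant} at position $n+1$. The weights depend only on $d$ and $\chi$, and the head counts and widths are as stated. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

We use two facts, with constants depending only on $p$ and $\beta$.
\begin{enumerate}
\item[(F1)] Every $f\in\Cu$ has a $\mathcal C^\beta$ extension to $\R^p$ whose derivatives of order at most $\beta$ are bounded by a constant. This follows from the reflection method of \citet{hestenes}, applied one coordinate at a time.
\item[(F2)] For $0<\eta\le1$, the set $\Cu$ contains an $\eta$-net for $\|\cdot\|_\infty$ with at most $\exp(C\eta^{-p/\beta})$ elements \citep{kt}.
\end{enumerate}

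\begin{lem}\label{lem:program}
There are an absolute constant $d_0$ and an integer $C_*=C_*(p,\beta)$ with the following property. Let $d\ge p+d_0$, and let $J,I\ge1$ be integers with $K:=J+I\ge C_*$. Then there are $m\le C_*$ matrices and a set $\mathcal V$ of $K^I$ numbers such that every $f\in\Cu$ has a table in $\mathcal V^J$ satisfying the following. For all $\x\in[0,1]^p$ and $L\ge C_*I$, the run from $(\x,1,\bm 0)$ is $J$-admissible, and
\[
|z_1^{(L)}-f(\x)|\le C_*(JI\log K)^{-\beta/p}.
\]
\end{lem}

\begin{proof}
Put $M=JI$ and $B=2K$, so that $K/2\le M\le K^2$. Throughout, $K$ is large in terms of $p$ and $\beta$.

\paragraph{Part (a): instructions.}
The state holds $\x$, the constant $1$, some real registers and the five ports. A register $r$ occupies two coordinates $(r,-r)$, so each matrix has access to $\sigma(r)$, $\sigma(-r)$ and hence $r$. Unless stated otherwise, a matrix preserves $\x$, $1$ and the registers, and sets all other coordinates to zero. Zero ports satisfy the port conditions and advance the run to the next matrix. We have the following instructions.
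\begin{itemize}
\item One matrix sets registers to linear combinations of $\x$, $1$ and the values $\sigma(\pm r)$. A bounded number of these compute $|\cdot|$, $\min$ and $\Lambda$.
\item Two matrices set a register to $\alpha\gamma$, $\saw(u)$ or $\tau(t)$. The first writes the ports and the second reads the result.
\item A block without loops can be repeated $I$ times. Before the block, set two registers to $c=I$ and $c'=I-1$. After the block, one matrix decrements both. The next matrix writes $e(\sigma(c)-\sigma(c'))$ into $z_d$, where $e$ is the number of matrices in the block plus two. By \eqref{eq:run}, the run returns to the start of the block if $c\ge1$ and continues if $c=0$. It never returns to $W_1$.
\item The last matrix copies a result register into coordinate $1$ and writes $z_d=1$. It then repeats forever with the same output.
\end{itemize}
The program starts by repeating an empty block $I$ times. From then on $J+\ell\ge K$, so every sawtooth argument in $[0,K]$ is admissible. Since $B$ is an integer,
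\[
\saw(B\saw(v))=\saw(Bv),\qquad 0\le B\saw(v)\le K .
\]
For $|v|\le B^3$ we can therefore compute $\saw(v)$ exactly with four admissible calls: start from $\saw(|v|B^{-3})$ and apply $\xi\mapsto\saw(B\xi)$ three times.

\paragraph{Part (b): memory.}
Given digits $\mu_0,\dots,\mu_{M-1}\in\{0,\dots,K-1\}$, define the table by
\[
\tau_j=\sum_{l=0}^{I-1}\mu_{(j-1)I+l}\,B^{-l-1}.
\]
Let $\mathcal V$ be the set of the $K^I$ possible values. Any base-$B$ fraction with such digits lies in $[0,\frac12)$, because $(K-1)/(B-1)<\frac12$.

For a real address $v$, the subroutine $\Read(v)$ computes
\begin{gather*}
r=I\saw(v/I),\qquad \alpha=\tfrac12+r-I\saw\bigl((v+\tfrac12)/I\bigr),\qquad \varrho=r+\alpha(I-2r),\\
\xi_0=\tau\bigl(\min\{J,\ 1+(v-\varrho)/I\}\bigr),\qquad \xi_{l+1}=\saw(B\xi_l),\\
\Read(v)=\sum_{l=0}^{I-1}\Lambda(\varrho-l)\,(B\xi_l-\xi_{l+1}).
\end{gather*}
It uses one loop, and its numbers of matrices and registers are absolute constants.

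For any $v$ we have $\alpha\in[0,1]$, since $\saw$ is $1$-Lipschitz. Also $\xi_l\in[0,\frac12]$ for all $l$. Hence, for every real $v$ with $|v|\le B^3-1$, all calls are admissible and $0\le\Read(v)\le K$.

Now let $v=(j-1)I+l_0$ with $j\in[J]$ and $l_0\in\{0,\dots,I-1\}$. If $l_0<I/2$, then $l_0+\frac12\le I/2$, so $r=l_0$ and $\alpha=0$. Otherwise $r=I-l_0$ and $\alpha=1$. In both cases $\varrho=l_0$ and $\xi_0=\tau_j$. Every tail of the expansion of $\tau_j$ is below $\frac12$, so each step $\xi_l\mapsto\xi_{l+1}$ removes exactly the leading digit. Thus $\Read(v)=\mu_v$.

\paragraph{Part (c): encoding the target.}
Let $q=3\beta$, let $n_\beta$ be the number of monomials of degree less than $\beta$ in $p$ variables, and set
\[
R=qn_\beta+1,\qquad G=\bigl\lfloor(M/(2R))^{1/p}\bigr\rfloor-1\asymp M^{1/p},\qquad \zeta=2/G\le1 .
\]
Extend $f$ by (F1). For $\bk\in\{0,\dots,G\}^p$ and $\y\in[0,1]^p$, write
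\begin{equation}\label{eq:taylor}
f\Bigl(\frac{\bk-\bm 1+2\y}{G}\Bigr)=\sum_{|\bm n|<\beta}c_{\bk,\bm n}\y^{\bm n}+\zeta^\beta g_{\bk}(\y),
\end{equation}
where the sum is the Taylor polynomial at $\y=\bm 0$. The derivatives of $g_{\bk}$ of order $\beta$ are bounded by a constant, and those of lower order vanish at $\bm 0$. So there is $C_0=C_0(p,\beta)$ with $|c_{\bk,\bm n}|\le C_0$ and $g_{\bk}\in C_0\Cu$.

By (F2), the set $C_0\Cu$ contains an $\eta$-net $\{g^0,g^1,\dots\}$ with at most $\sqrt K$ elements, where $\eta\asymp(\log K)^{-\beta/p}$. This net is the dictionary. Choose $i(\bk)$ with $\|g_{\bk}-g^{i(\bk)}\|_\infty\le\eta$, and put $G'=\lceil1/\eta\rceil$.

A number in $[-C_0,C_0]$ can be stored in $q$ digits and recovered, with error at most $2C_0K^{-q}$, as a fixed affine function of those digits. We store two arrays.
\begin{itemize}
\item For each $\bk$, we store the coefficients $c_{\bk,\bm n}$ and the single digit $i(\bk)$. This takes $R(G+1)^p\le M/2$ digits.
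\item For each dictionary index $i$ and each $\bk'\in\{0,\dots,G'\}^p$, we store $g^i(\bk'/G')$. This takes at most $q\sqrt K(G'+1)^p\le K/4\le M/2$ digits, since $G'$ is polylogarithmic in $K$.
\end{itemize}
Unused digits are zero. We lay out both arrays lexicographically, so each address is an affine function of $\bk$ or of $(i,\bk')$ that does not depend on $f$. Let $\tilde c_{\bm n}(\bk)$, $\tilde\imath(\bk)$ and $\tilde g(i,\bk')$ be the values recovered by applying $\Read$ at these addresses. The same formulas define them for real arguments.

\paragraph{Part (d): decoding.}
For $e\in\{0,1,2,3\}$, define
\[
\omega_e(v)=\sigma\bigl(1-4\saw(\tfrac{v-e}4)\bigr),\qquad
\lambda_e(v)=2\saw(\tfrac{v-e+1}4),\qquad
\kappa_e(v)=v+1-2\lambda_e(v).
\]
We always have $\omega_e(v),\lambda_e(v)\in[0,1]$ and $|\kappa_e(v)-v|\le1$. Moreover, $\omega_e(v)>0$ exactly when some integer $k\equiv e\pmod4$ satisfies $|v-k|<1$. In that case
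\begin{equation}\label{eq:local}
\omega_e(v)=\Lambda(v-k),\qquad\lambda_e(v)=(v-k+1)/2,\qquad\kappa_e(v)=k.
\end{equation}
In particular, $\sum_e\omega_e=1$. For $\be\in\{0,1,2,3\}^p$, let $\omega_{\be}(\bm v)=\prod_j\omega_{e_j}(v_j)$, and let $\lambda_{\be}$ and $\kappa_{\be}$ act coordinatewise. The program computes
\begin{equation}\label{eq:decoder}
F(\x)=\sum_{\be}\omega_{\be}(G\x)\Bigl[\sum_{|\bm n|<\beta}\tilde c_{\bm n}(\bk)\y^{\bm n}
+\zeta^\beta\sum_{\be'}\omega_{\be'}(G'\y)\,\tilde g\bigl(\tilde\imath(\bk),\bk'\bigr)\Bigr],
\end{equation}
where $\bk=\kappa_{\be}(G\x)$, $\y=\lambda_{\be}(G\x)$ and $\bk'=\kappa_{\be'}(G'\y)$.

Suppose $\omega_{\be}(G\x)>0$. By \eqref{eq:local}, $\bk\in\{0,\dots,G\}^p$ and $\x=(\bk-\bm 1+2\y)/G$. So the record of $\bk$ is read correctly. If also $\omega_{\be'}(G'\y)>0$, then $\bk'\in\{0,\dots,G'\}^p$, and each coordinate of $\y-\bk'/G'$ has absolute value below $\eta$. The dictionary functions have bounded first derivatives. Hence the sum over $\be'$ is a convex combination of numbers within $O(\eta+K^{-q})$ of $g_{\bk}(\y)$.

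By \eqref{eq:taylor}, every bracket of positive weight is within $O(K^{-q}+\zeta^\beta\eta)$ of $f(\x)$. The weights sum to one and $M\log K\le K^3$, so
\[
\|F-f\|_\infty\lesssim K^{-3\beta}+(M\log K)^{-\beta/p}\lesssim(M\log K)^{-\beta/p}.
\]

\paragraph{Part (e): resources.}
Expand \eqref{eq:decoder} into $O(1)$ summands and evaluate them one after another. Each summand is a constant, times an affine function of $q$ reads, times $O(1)$ factors in $[0,1]$. Each such factor is a function of a single coordinate $x_j$, and can serve as the port $\alpha$ of a product. Each address is a sum of functions of single coordinates, plus possibly a multiple of $\tilde\imath(\bk)$.

We keep one register each for the total, the current summand, the address and $\tilde\imath(\bk)$. The one-variable functions are recomputed whenever they are needed. They and $\Read$ use an absolute number of further registers. So the state fits in dimension $p+d_0$ for an absolute constant $d_0$.

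Even in summands of weight zero, we have $|k_j|\le G+1$, $|k'_j|\le G'+1$ and $0\le\tilde\imath(\bk)\le K$. All addresses and all arguments of $\saw$ are therefore $O(M+K(G'+1)^p)=O(K^2)$ in absolute value. This is below $B^3-1$ for large $K$, so the run is $J$-admissible for every $\x$.

The program has $m=O(1)$ matrices, none depending on $f$. Its loops are not nested, so it reaches the last matrix within $mI$ steps. Taking $C_*$ large enough completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n_0=4dC_*$, and apply Lemma~\ref{lem:program} with $J=\lfloor T/2\rfloor$ and $I=\lfloor L/C_*\rfloor$. Write each matrix as a sum of $d$ rank-one terms, one for each row. We have $m\le L$, and a $J$-admissible run is also $(J+2dm)$-admissible. Theorem~\ref{thm:emulate}(ii) gives a prompt of length $J+2dm\le T$ that emulates the run. Finally, $JI\log(J+I)\asymp TL\log(T+L)$.
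\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

We use two further facts.
\begin{enumerate}
\item[(F3)] The zero set in $\R^v$ of a polynomial of degree at most $E$, where $E\ge1$, has at most $E(2E-1)^{v-1}$ connected components \citep{milnor}.
\item[(F4)] Let $F_1,\dots,F_{v+1}$ be real polynomials in $v$ variables, with $\deg F_i\le E_i$ and $E_i\ge1$. Then there is a nonzero real polynomial $Q$ of degree at most $\prod_iE_i$ with $Q(F_1,\dots,F_{v+1})\equiv0$. This is Perron's theorem; see \citet{ploski}.
\end{enumerate}
If $\deg Q\le E$, the set $\{Q\ne0\}\subset\R^v$ is homeomorphic to $\{(\bt,r):rQ(\bt)=1\}$. By (F3),
\begin{equation}\label{eq:components}
\{Q\ne0\}\text{ has at most }(2E+2)^{v+1}\text{ connected components}.
\end{equation}
The \emph{pattern} of a list of real numbers records which of them are positive. On a finite subset of $\R^v$,
\begin{equation}\label{eq:patterns}
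s\text{ polynomials of degree at most }E\text{ have at most }(2sE+2)^{v+1}\text{ patterns}.
\end{equation}
To see this, subtract a small positive constant from each polynomial. The patterns on the finite set are unchanged and no value there is zero. Now apply \eqref{eq:components} to the product.

In the next lemma, it is essential that $A$ does not depend on $v$ or on the size of $X$.

\begin{lem}\label{lem:eliminate}
Let $P_1,\dots,P_s$ be polynomials in $(\bt,\y)\in\R^v\times\R^k$ of degree at most $\delta$, where $\delta\ge2$. Let $X\subset\R^v\times\R^k$ be finite, and put $A=(4(s+1)\delta)^{2k+1}$. There is a polynomial $\Delta(\bt)$ of degree at most $A$ such that:
\begin{enumerate}
\item[(a)] $\Delta(\bt)\ne0$ whenever $(\bt,\y)\in X$;
\item[(b)] for each connected component $\mathcal O$ of $\{\Delta\ne0\}$, the list $(P_i)_{i\in[s]}$ has at most $A$ patterns on $\{(\bt,\y)\in X:\bt\in\mathcal O\}$.
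\end{enumerate}
\end{lem}

\begin{proof}
Add $P_0=R-\|\y\|_2^2$, with $R$ so large that $P_0>0$ on $X$. All gradients below are in $\y$.

\paragraph{Step 1: equations for singular intersections.}
Let $I\subset\{0,\dots,s\}$ have $c$ elements, where $1\le c\le k+1$, and let $i_0=\min I$. For $\bb_i\in\R^k$ and $t_i\in\R$, consider the system
\begin{equation}\label{eq:singular}
P_i(\bt,\y)-\langle\bb_i,\y\rangle=t_i\quad(i\in I),\qquad
\sum_{i\in I}\lambda_i\bigl(\nabla P_i(\bt,\y)-\bb_i\bigr)=\bm 0,\qquad\lambda_{i_0}=1.
\end{equation}
It expresses $\bb_{i_0}$, and then all the $t_i$, as polynomials of degree at most $\delta+1$ in $\bt$, $\y$ and $(\lambda_i,\bb_i)_{i\ne i_0}$. The number of these variables is
\[
v+k+(c-1)(k+1)=v+c(k+1)-1.
\]
The vector $(\bt,(\bb_i,t_i)_{i\in I})$ has exactly one more coordinate. Of its coordinates, $k+c$ have degree at most $\delta+1$ and the rest have degree $1$. By (F4), there is a nonzero polynomial $Q_I(\bt,(\bb_i,t_i)_{i\in I})$ of degree at most $(\delta+1)^{2k+1}$ that vanishes whenever \eqref{eq:singular} has a solution $(\y,\bm\lambda)$.

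\paragraph{Step 2: perturbation.}
For $\bm\eta\in\R^v$ and $(\bb_i,t_i)_{i=0}^s$, put
\[
\tilde P_i(\bt,\y)=P_i(\bt+\bm\eta,\y)-\langle\bb_i,\y\rangle-t_i,\qquad
\Delta(\bt)=\prod_IQ_I\bigl(\bt+\bm\eta,(\bb_i,t_i)_{i\in I}\bigr).
\]
There are at most $(s+1)^{k+1}$ sets $I$, so $\deg\Delta\le A$.

We require that, on $X$, each $\tilde P_i$ be positive where $P_i>0$ and negative where $P_i\le0$. The perturbations with this property form an open set. It is nonempty: take $\bm\eta=\bm 0$, $\bb_i=\bm 0$ and small $t_i>0$. For each fixed $\bt$, the value $\Delta(\bt)$ is a nonzero polynomial in the perturbation. Since $X$ is finite, some perturbation in the open set satisfies (a). Fix it.

If $\Delta(\bt)\ne0$, then at every $\y$ the gradients of those $\tilde P_i$ that vanish at $(\bt,\y)$ are linearly independent. Otherwise, take a minimal dependent subset $I$. It has at most $k+1$ elements, and all coefficients of its linear relation are nonzero. After scaling, this solves \eqref{eq:singular} at $\bt+\bm\eta$, which forces $\Delta(\bt)=0$.

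\paragraph{Step 3: invariance.}
Fix signs $\bm\epsilon\in\{\pm1\}^{s+1}$ with $\epsilon_0=1$. Let $U_{\bm\epsilon}$ be the set of $\bt$ for which some $\y$ satisfies $\epsilon_i\tilde P_i(\bt,\y)>0$ for all $i$. Define $Z_{\bm\epsilon}\supset U_{\bm\epsilon}$ in the same way with $\ge$ in place of $>$. The set $U_{\bm\epsilon}$ is open. The set $Z_{\bm\epsilon}$ is closed, because $\tilde P_0\ge0$ confines $\y$ to a compact set independent of $\bt$.

These two sets agree on $\{\Delta\ne0\}$. Indeed, at a solution of the weak inequalities, the vanishing constraints have independent gradients. Some direction increases all of them, and a small step in that direction solves the strict inequalities. Hence $U_{\bm\epsilon}\cap\mathcal O$ is both open and closed in $\mathcal O$, so it is empty or all of $\mathcal O$.

It follows that every sign vector of $(\tilde P_i)$ at a point of $X$ above $\mathcal O$ also occurs above any one fixed $\bt_0\in\mathcal O$. Applying \eqref{eq:components} to $\prod_i\tilde P_i(\bt_0,\cdot)$ bounds their number by $(2(s+1)\delta+2)^{k+1}\le A$. On $X$, these sign vectors determine the patterns of $(P_i)$. This proves (b).
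\end{proof}

We also need the following standard reduction.

\begin{lem}\label{lem:bumps}
Let $\mathcal F$ be a class of functions on $[0,1]^p$ whose positivity sets have VC dimension at most $V$, where $V\ge1$. Then $\sup_{f\in\Cu}\inf_{g\in\mathcal F}\|g-f\|_\infty\gtrsim V^{-\beta/p}$.
\end{lem}

\begin{proof}
Let $G=\lfloor V^{1/p}\rfloor+1$, and divide $[0,1]^p$ into $G^p>V$ equal cubes. Inside each cube place a rescaled copy of a fixed smooth bump, with value $\pm cG^{-\beta}$ at the center. For small $c=c(p,\beta)$, every choice of signs gives a function in $\Cu$. If all of these functions were approximated with error below $cG^{-\beta}$, the centers would be shattered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:bumps}, it suffices to prove the VC bound. Put $n=T+L$, fix $\x_1,\dots,\x_M\in[0,1]^p$, and fix a prompt length $T'\le T$. Let $\bt\in\R^v$ collect all prompt entries, the scale $S$ and all weights, so that $v=O(T)$. Choose a finite set $\Omega$ containing one parameter for each labeling of $\x_1,\dots,\x_M$ realized with this prompt length. We bound $|\Omega|$.

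\paragraph{Part (a): freeing the generated tokens.}
Let $\y\in\R^k$ collect the input $\x$ and the first $L-1$ generated tokens, so that $k=p+D(L-1)=O(L)$. Treat $\y$ as a free variable. Forward pass $\ell$ is applied to the prompt, the data token and the first $\ell-1$ tokens listed in $\y$.

The $L$ passes contain $s=O(Ln^2)$ ReLU gates in total. Say that a gate has level $i$ if it lies in the $i$-th attention or FFN sublayer of its pass. The number $\rho$ of levels is twice the number of layers, and is independent of $L$.

A gate is \emph{on} if its input is positive. To \emph{freeze} a gate is to replace $\sigma$ by the identity if it is declared on, and by zero otherwise. If all gates below level $i$ are frozen, each gate input at level $i$ is a polynomial in $(\bt,\y)$. If all gates are frozen, so are the outputs of the passes. A frozen sublayer raises the degree from $e$ to at most $3e+3$. All these polynomials therefore have degree at most a constant $\delta\ge2$. With $A$ as in Lemma~\ref{lem:eliminate},
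\begin{equation}\label{eq:logA}
\log A=O(L\log n).
\end{equation}
For $\bt\in\Omega$ and $j\in[M]$, let $\y(\bt,j)$ be the value of $\y$ in the true generation on input $\x_j$. For $\Omega'\subset\Omega$, put $X(\Omega')=\{(\bt,\y(\bt,j)):\bt\in\Omega',\ j\in[M]\}$.

\paragraph{Part (b): few activation patterns per class.}
We claim that, for $0\le i\le\rho$, the set $\Omega$ can be partitioned into at most $(2A^\rho+2)^{i(v+1)}$ classes $\Omega'$ such that the gates of the first $i$ levels have at most $A^i$ joint on/off patterns on $X(\Omega')$.

This is trivial for $i=0$. Suppose it holds for some $i<\rho$, and fix a class $\Omega'$. For each of its patterns $\pi$, freeze the first $i$ levels according to $\pi$. Apply Lemma~\ref{lem:eliminate} to the resulting gate inputs at level $i+1$ and to the set $X(\Omega')$. This gives a polynomial $\Delta_\pi$.

The product $\Delta=\prod_\pi\Delta_\pi$ has degree at most $A^{i+1}$ and has no zero in $\Omega'$. Split $\Omega'$ according to the connected components of $\{\Delta\ne0\}$. By \eqref{eq:components}, there are at most $(2A^\rho+2)^{v+1}$ parts. For every $\pi$, each part lies in one component of $\{\Delta_\pi\ne0\}$. At points whose true pattern is $\pi$, the frozen gate inputs equal the true ones. So, on each part, $\pi$ has at most $A$ extensions to level $i+1$. This proves the claim.

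\paragraph{Part (c): substituting the generated tokens.}
Take $i=\rho$ and fix a class $\Omega'$. For each of its at most $A^\rho$ patterns $\pi$, and each $j\in[M]$, carry out sequential generation on $\x_j$ with all gates frozen according to $\pi$. By induction on $\ell$, the $\ell$-th generated token is a polynomial in $\bt$ alone, of degree at most $\delta^\ell$. Collect all gate inputs and final scalar outputs of these frozen computations. They form a list of at most $MA^\rho(s+1)$ polynomials of degree at most $\delta^L$.

For $\bt\in\Omega'$, the pattern of this list determines the labeling. Indeed, $\pi$ is the true activation pattern on $\x_j$ if and only if, in the frozen computation, exactly the gates declared on have positive input. This follows by induction along the order of evaluation. The true pattern is among the candidates, and its frozen output is the true output.

Combining \eqref{eq:patterns} with Part (b) gives
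\[
|\Omega|\le(2A^\rho+2)^{\rho(v+1)}\bigl(2MA^\rho(s+1)\delta^L+2\bigr)^{v+1}.
\]
By \eqref{eq:logA}, $\log|\Omega|\lesssim T(L\log n+\log M)$.

Now sum over the $T$ possible prompt lengths. If $\x_1,\dots,\x_M$ are shattered, then $M\le CT(L\log n+\log M)$ for a constant $C\ge1$. Since $\log M\le M/(2CT)+\log(2CT)$, we conclude that
\[
M\le2CT\bigl(L\log n+\log(2CT)\bigr)\lesssim TL\log n.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:apply}}\label{ap:apply}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For $T,L\ge2$ we have $\frac12\log(TL)\le\log(T+L)\le\log(TL)$. The function $v\log v$ is increasing for $v\ge1$. For fixed $a>0$, its value at $v=a\mathcal N(\varepsilon)$ is $(ap/\beta+o(1))\varepsilon^{-p/\beta}$ as $\varepsilon\to0$. Apply Theorem~\ref{thm:upper} with $a$ large, and Theorem~\ref{thm:lower} with $a$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vocab}]
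For the upper bound, let $J=\lfloor T/2\rfloor$. Let $I$ be the largest integer in $[1,L/C_*]$ with $(J+I)^I\le2^{b-1}$. It exists because $J+1\le T\le2^{b-1}$. Apply Lemma~\ref{lem:program} and Theorem~\ref{thm:emulate}(ii), as in the proof of Theorem~\ref{thm:upper}.

The prompts use $(J+I)^I$ possible table embeddings and at most $2dm\le T\le2^{b-1}$ program embeddings. Neither set depends on $f$, so their union is a vocabulary of size at most $2^b$. If $I=\lfloor L/C_*\rfloor$, then $I\log(J+I)\asymp L\log(T+L)$. Otherwise $(I+1)\log_2(J+I+1)>b-1$, so $I\log(J+I)\gtrsim b$. In both cases the upper bound follows.

For the lower bound, fix any transformer and any $\U$ with $|\U|\le2^b$. There are at most $T(2L\cdot2^b)^T\le2^{3bT}$ prompts in $\mathcal Q_\U(T,L,1)$. The VC dimension is therefore at most $3bT$, and Lemma~\ref{lem:bumps} gives error $\gtrsim(bT)^{-\beta/p}$. Theorem~\ref{thm:lower} supplies the other term of the minimum.
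\end{proof}

\end{document}
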